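# Exact High Probability Guarantees for Contextual Learning under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a learner can compete with $N$ policies over $T$ rounds, with probability $1-\delta$, when rewards and feedback come from an arbitrary finite game. Against an oblivious adversary, we show that the best possible regret guarantee is

$$(1-o(1))\ \inf_{\gamma,\beta>0}\big\{\gamma\ln N+\beta\ln(1/\delta)+T\Lambda(\gamma,\beta)\big\}.$$

Here $\Lambda$ is an explicit one-round quantity, a game version of Gallager's function from channel coding. The relative error vanishes as $T$ grows, uniformly over games, when $N$ and $1/\delta$ are superpolynomial in $T$ and in the size of the game. An exponential-weight algorithm attains the bound. The formula is also exact against adaptive adversaries when $\ln N=o(\ln(1/\delta))$.

The result covers bandits, feedback graphs, partial monitoring and realizable contextual decision problems. It shows that policies and confidence have different prices. In the same regime, multiclass prediction with $K$ labels and bandit feedback has optimal regret of order $\min\{T,\sqrt{KT(\log_K N+\ln(1/\delta))}\}$.

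## 1 INTRODUCTION

What a learner gets to observe often depends on what it does. A recommender learns only whether the displayed article was clicked. A seller learns only whether the posted price was accepted. A classifier may see no label unless it pays for one. In each case we would like to know how much experience is needed to do reliably as well as the best policy in a large class.

Beygelzimer, Langford, Li, Reyzin and Schapire (2011) treated this question for bandit feedback with $K$ actions. Their algorithm Exp4.P has regret at most $6\sqrt{KT\ln(N/\delta)}$ with probability $1-\delta$. They concluded that, at equal accuracy and confidence, exploration costs a factor of order $K$ in experience over supervised learning.

This paper determines the cost for every finite feedback model, including the leading constant. The answer has three terms: a price $\gamma$ for each unit of $\ln N$, a price $\beta$ for each unit of $\ln(1/\delta)$, and a per-round cost $\Lambda(\gamma,\beta)$ that depends only on the game. Our main contribution is the lower bound. It holds for a fixed policy class whose advice is revealed to the learner in advance.

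Two conclusions follow. First, the method behind Exp4.P, exponential weights analyzed through an exponential moment, loses nothing to first order in any game once its scores are chosen correctly. Second, the cost of partial feedback is not in general a single factor. For multiclass prediction with bandit feedback, it moves from order $K/\ln K$ to order $K$ as the required confidence grows. No bound that depends on $N$ and $\delta$ only through $\ln(N/\delta)$ is tight for that problem.

The result has limits. The lower bound needs $N$ and $1/\delta$ to be at least large polynomials in $T$ and the size of the game. Against adaptive adversaries, our bounds differ by a further factor $1+\ln N/\ln(1/\delta)$, which is at most 2 when $\delta\le 1/N$. The algorithm keeps a weight for each expert and solves a convex program on each round.

**Related work:** With full information, exponential weights is known to have optimal constants in several senses (Cesa-Bianchi et al., 1997; Vovk, 1998). Bandits with expert advice were introduced by Auer et al. (2002). Their expected regret is known up to a constant factor (Kale, 2014; Chase, Ito and Mehalel, 2025). Gerchinovitz and Lattimore (2016) proved high probability lower bounds for bandits.

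For finite partial monitoring, the exponent of $T$ is classified (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Lattimore (2022) characterized this exponent by a variant of the information ratio of Russo and Van Roy (2016), leaving constants and subpolynomial factors undetermined.

The closest work is that of Foster, Rakhlin, Sekhari and Sridharan (2022). They give high probability upper bounds for general games in terms of the decision-estimation coefficient of Foster et al. (2021). Their lower bound uses a localized coefficient, requires observed rewards, and lacks the factor $\ln N$.

Our algorithm is a form of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022; see also Xu and Zeevi, 2023), with a different objective. The lower bound adapts three classical ideas:

- the tilted channels of coding theory (Gallager, 1965; Shannon, Gallager and Berlekamp, 1967);
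- approachability and multiplicative prices for packing problems (Blackwell, 1956; Plotkin, Shmoys and Tardos, 1995);
- soft covering (Wyner, 1975; Cuff, 2016).

**Possible Approaches for a Matching Lower Bound**

Two natural constructions fall short, and the reasons motivate ours.

**Strategy 1:** Divide the rounds among $\log_K N$ contexts and play a context-free hard instance on each. This spends $\ln K$ of the available $\ln N$ on every context, whether or not the instance needs that much. For bandits it gives only $\sqrt{KT\ln N/\ln K}$ (Seldin and Lugosi, 2016).

**Strategy 2:** Hide a good expert among random ones, and use the same hard distribution on every round. The adversary has three resources: time, the secrecy of the good expert, and an amount $\ln(1/\delta)$ of luck. With a fixed distribution, the learner decides which runs out first. It may, for instance, identify the good expert quickly and pay for only one resource.

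Our construction changes the distribution as the resources drain. An oblivious adversary cannot observe this process. However, at any fixed accuracy only polynomially many schedules of changes are needed, so the adversary can afford to guess the right one.

## 2 PROBLEM SETTING AND NOTATION

A *game* has $K$ actions and finite sets $\mathcal Z$ of outcomes, $\mathcal S$ of signals and $\mathcal U$ of advice symbols. Under outcome $z$, action $a$ earns $r(a,z)\in[0,1]$ and produces a signal with law $S_a(\cdot\mid z)$. Advice $u$ earns $r^*(u,z)\in[0,1]$. Write

$$g(u,z,a)=r^*(u,z)-r(a,z).$$

The game also specifies a set $\mathcal C\subseteq\mathcal U\times\mathcal Z$ of allowed pairs. We assume that some $(u_0,z_0)\in\mathcal C$ has $g(u_0,z_0,a)\ge0$ for all $a$. This holds in the two main cases.

- **Agnostic.** Advice symbols are actions, $r^*=r$, and every pair is allowed. Experts are policies evaluated at the current context.
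- **Realizable.** Advice symbols are outcomes, which we think of as models. The set $\mathcal C$ is the diagonal, and $r^*(u,z)=\max_a r(a,z)$.

The *size* $M$ of the game is the largest of $2$, $K$, $|\mathcal U|$, $\ln|\mathcal S|$, and the reciprocal of the smallest nonzero $S_a(\sigma\mid z)$. The $K$-armed bandit with binary rewards has size $K$.

On round $t$, the adversary chooses an outcome $z_t$ and advice $u^1_t,\dots,u^N_t$. The learner sees the advice, chooses $a_t$, and observes only $\sigma_t\sim S_{a_t}(\cdot\mid z_t)$. Expert $i$ is *admissible* if $(u^i_t,z_t)\in\mathcal C$ for all $t$. Let

$$R_i=\sum_{t=1}^T g(u^i_t,z_t,a_t),\qquad R=\max\{R_i: i\text{ admissible}\},$$

with $R=-\infty$ if no expert is admissible.

For $\delta\in(0,1)$, let $V(T,N,\delta)$ be the infimum of the $v$ for which some learner has $\Pr[R>v]\le\delta$ on every fixed sequence of advice and outcomes. Define $V^{\rm ad}$ in the same way for adversaries that may react to past rounds. Throughout,

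$$L=\ln N,\qquad H=\ln(1/\delta).$$

Fix prices $\gamma,\beta>0$, and put $s=\gamma/\beta$ and $\alpha=1/(1+s)$. For distributions $q$ on $\mathcal U$ and $\nu$ on $\mathcal C$, define

$$m_a(u,\sigma)=\sum_z\nu(u,z)S_a(\sigma\mid z)e^{g(u,z,a)/\beta},$$

$$G_a(q,\nu)=\sum_\sigma\Big(\sum_u q(u)^{1-\alpha}m_a(u,\sigma)^\alpha\Big)^{1/\alpha}.$$

If $g=0$ and $q$ is the marginal of $\nu$, then $-\ln G_a$ is Gallager's function $E_0(s,q)$ for the channel from advice to signal. Finally, set

$$\Lambda(\gamma,\beta)=\beta\ln\max_{q,\nu}\min_a G_a(q,\nu),$$

$$\Phi(T,L,H)=\inf_{\gamma,\beta>0}\{\gamma L+\beta H+T\Lambda(\gamma,\beta)\}.$$

The maximum is attained by continuity. Point masses at $u_0$ and $(u_0,z_0)$ show that $\Lambda\ge0$.

**Theorem 1.** *The following hold in every game.*

*(a) For all $T$, $N$ and $\delta$, we have $V\le\Phi(T,L,H)$ and*

$$V\le V^{\rm ad}\le\Phi(T,L,L+H)\le(1+L/H)\,\Phi(T,L,H).$$

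*(b) Let $k\ge20$ be an integer. If $T\ge k^2$ and $\min\{L,H\}\ge k^3\ln\big(M^2(T+1)\big)$, then*

$$V\ge(1-20/k)\,\Phi(T,L,H).$$

There is no additive error, so the theorem applies whatever the growth rate of the regret. We prove part (a) in Section 4 and part (b) in Section 5.

## 3 A BUDGET INEQUALITY FOR MARTINGALES

We first give the rule by which the adversary prices its three resources. Let $k\ge20$ be an integer, $\epsilon=1/k$, $T\ge k^2$ and $B\ge6$. The budgets are $b_0=T$ and $b_1,b_2\ge\frac34k^3B$.

Let $\mathbf E_t$ denote expectation given the rounds before $t$. Put $X_{t,0}=1$, and let $X_{t,1},X_{t,2}$ be adapted random variables satisfying

$$X_{t,j}\le B,\qquad \mathbf E_t[e^{-X_{t,j}}]\le1. \tag{1}$$

By Jensen's inequality, $c_{t,j}=\mathbf E_t[X_{t,j}]/b_j$ is nonnegative, and it is at most $\epsilon^2$. For $j=0,1,2$ define

$$C_{t,j}=\sum_{t'\le t}c_{t',j},\qquad n_{t,j}=\lfloor k^2C_{t-1,j}\rfloor,\qquad y_{t,j}=\frac{e^{\epsilon n_{t,j}}}{\sum_{j'}e^{\epsilon n_{t,j'}}}. \tag{2}$$

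Call round $t$ *active* if $\max_j n_{t,j}<k^2$. Let $\tau\le T$ be the last active round.

**Lemma 2.** *With probability at least $1/2$,*

$$\sum_{t\le\tau}X_{t,j}\le(1+\epsilon+\epsilon^2)b_j\quad(j=1,2)\qquad\text{and}\qquad\sum_{t\le\tau}\sum_{j=0}^2\frac{y_{t,j}X_{t,j}}{b_j}\ge1-6\epsilon.$$

*Proof.* By the definition of $\tau$, every $C_{\tau,j}$ is at most $1+\epsilon^2$, and at least one of them is at least $1$.

Let $P_t=\sum_j e^{kC_{t,j}}$. We have $e^{kC_{t-1,j}}/P_{t-1}\le e^\epsilon y_{t,j}$ and $e^{kc_{t,j}}-1\le e^\epsilon kc_{t,j}$. Hence

$$\ln(P_t/P_{t-1})\le e^{2\epsilon}k\sum_jy_{t,j}c_{t,j}.$$

Since $P_0=3$ and $P_\tau\ge e^k$, summing gives

$$\sum_{t\le\tau}\sum_jy_{t,j}c_{t,j}\ge e^{-2\epsilon}(1-\epsilon\ln3)\ge1-4\epsilon. \tag{3}$$

Next, $x^2\le(B+2)(e^{-x}-1+x)$ for all $x\le B$. For $x\le0$ this follows from Taylor's theorem. For $x\ge0$, note that

$$(2+x)(e^{-x}-1+x)-x^2=(2+x)e^{-x}-2+x,$$

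which vanishes at $0$ and is nondecreasing. So (1) gives $\mathbf E_t[X_{t,j}^2]\le(B+2)\mathbf E_t[X_{t,j}]$.

For $j=1,2$, consider the four sums

$$\sum_{t\le\tau}(X_{t,j}/b_j-c_{t,j})\qquad\text{and}\qquad\sum_{t\le\tau}y_{t,j}(X_{t,j}/b_j-c_{t,j}).$$

Both $y_t$ and the event $\{t\le\tau\}$ are determined before round $t$, so these are martingale sums. Each has second moment at most $(B+2)(1+\epsilon^2)/b_j\le2\epsilon^3$. By Chebyshev's inequality, all four lie in $[-\epsilon,\epsilon]$ with probability at least $1-8\epsilon\ge1/2$. Together with (3) and the bound on $C_{\tau,j}$, this proves the lemma. ∎

## 4 AN OPTIMAL HIGH PROBABILITY ALGORITHM

Fix $\gamma,\beta>0$. Call $\lambda$ *feasible* if, for every distribution $q$ on $\mathcal U$, there are a distribution $p$ on actions and multipliers $\phi(u\mid a,\sigma)>0$ such that

$$\sum_u q(u)\phi(u\mid a,\sigma)\le1\qquad\text{for all }a,\sigma, \tag{4}$$

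$$\sum_{a,\sigma}p(a)S_a(\sigma\mid z)\,e^{g(u,z,a)/\beta}\,\phi(u\mid a,\sigma)^{-s}\le e^{\lambda/\beta}\qquad\text{for all }(u,z)\in\mathcal C. \tag{5}$$

> **Algorithm 1: Exp4.G**
>
> **parameters:** $\gamma,\beta>0$ and a feasible $\lambda$
>
> **initialization:** $w_i(1)=1$ for $i=1,\dots,N$
>
> **for each** $t=1,\dots,T$
> 1. Observe the advice. Let $q(u)$ be the fraction of the total weight held by experts advising $u$.
> 2. Find $p$ and $\phi$ satisfying (4) and (5).
> 3. Draw $a_t\sim p$ and observe $\sigma_t$.
> 4. Set $w_i(t+1)=w_i(t)\,\phi(u^i_t\mid a_t,\sigma_t)$ for every $i$.

The analysis has two parts. The first bounds the regret to a single expert.

**Lemma 3.** *Against any adaptive adversary, for every $i$ and $h>0$,*

$$\Pr[\,i\text{ is admissible and }R_i>\gamma L+\beta h+\lambda T\,]\le e^{-h}.$$

*Proof.* By (4), the total weight never increases, so $\ln w_i(T+1)\le L$. Let

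$$Y_t=\prod_{t'\le t}\mathbf 1\{(u^i_{t'},z_{t'})\in\mathcal C\}\;e^{(g(u^i_{t'},z_{t'},a_{t'})-\lambda)/\beta}\Big(\frac{w_i(t'+1)}{w_i(t')}\Big)^{-s}.$$

By (5), $Y_t$ is a nonnegative supermartingale with $Y_0=1$. On the stated event, $Y_T>e^h$. Markov's inequality completes the proof. ∎

The second part finds feasible values of $\lambda$.

**Lemma 4.** *Every $\lambda>\Lambda(\gamma,\beta)$ is feasible.*

*Proof.* Fix $q$. Restrict to positive $p$, and change variables to $\psi(u,a,\sigma)=p(a)\phi(u\mid a,\sigma)$. Constraint (4) becomes linear. The average of the left side of (5) under a distribution $\nu$ on $\mathcal C$ is

$$F(p,\psi;\nu)=\sum_{a,\sigma,u}m_a(u,\sigma)\,p(a)^{1+s}\psi(u,a,\sigma)^{-s}.$$

This is linear in $\nu$. It is continuous and convex in $(p,\psi)$, because $p^{1+s}\psi^{-s}$ is the perspective of $x^{-s}$. Since $\nu$ ranges over a compact simplex, Sion's minimax theorem gives

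$$\inf_{p,\psi}\max_\nu F=\max_\nu\inf_{p,\psi}F.$$

Now fix $\nu$, $a$ and $\sigma$. For $\eta>0$, put $\tilde q=q+\eta$ and $\tilde m=m_a(\cdot,\sigma)+\eta$, and choose

$$\phi(u\mid a,\sigma)=\frac{(\tilde m(u)/\tilde q(u))^\alpha}{\tilde Z},\qquad \tilde Z=\sum_u\tilde q(u)^{1-\alpha}\tilde m(u)^\alpha.$$

Then (4) holds. Since $\alpha s=1-\alpha$, we also have $\sum_um_a(u,\sigma)\phi(u\mid a,\sigma)^{-s}\le\tilde Z^{1/\alpha}$. Letting $\eta\to0$ shows that $\inf_\psi F\le\sum_ap(a)G_a(q,\nu)$. Therefore

$$\inf_{p,\psi}\max_\nu F\le\max_\nu\min_aG_a(q,\nu)<e^{\lambda/\beta}.\qquad∎$$

*Proof of Theorem 1(a).* On a fixed sequence, the best admissible expert does not depend on the learner's actions. Apply Lemma 3 to that expert with $h=H$. Against an adaptive adversary, take $h=L+H$ and use a union bound over the experts. In both cases, let $\lambda$ decrease to $\Lambda(\gamma,\beta)$ and optimize the prices. The last inequality follows by comparing the two infima term by term. ∎

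The same guarantee holds in the setting of Exp4.P, with rewards in $[0,1]^K$ and advice given as distributions over arms. Use the solution $(p,\phi)$ of the binary bandit game, with $q$ the weighted average advice. Multiply each weight by $\exp(\mathbf E\ln\phi(u\mid a_t,\sigma))$, where $u$ follows the expert's advice and $\sigma$ is an independent Bernoulli variable whose mean is the observed reward. Both steps of Lemma 3 then follow from Jensen's inequality.

## 5 A MATCHING LOWER BOUND

The proof of Theorem 1(b) has three steps. We first solve a single round in which the adversary may distort its distribution after seeing the action. We then run this fictitious process for $T$ rounds. Finally, we realize it with actual experts and a fixed sequence of outcomes.

**Lemma 5.** *Fix $\gamma,\beta,q,\nu$ and $a$ with $G_a>0$. There is a distribution $Q^a$ on triples $(u,z,\sigma)$, supported exactly where $q(u)\nu(u,z)S_a(\sigma\mid z)>0$, such that at every point of its support*

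$$g(u,z,a)=\beta\ln G_a+\gamma\ln\frac{Q^a(u\mid\sigma)}{q(u)}+\beta\ln\frac{Q^a(u,z,\sigma)}{\nu(u,z)S_a(\sigma\mid z)}. \tag{6}$$

*Moreover, with $I(Q)=\mathrm{KL}(Q_{u,\sigma}\,\|\,q\otimes Q_\sigma)$ and $D(Q)=\mathrm{KL}(Q\,\|\,\nu\otimes S_a)$,*

$$\beta\ln G_a=\max_Q\{\mathbf E_Q[g]-\gamma I(Q)-\beta D(Q)\}. \tag{7}$$

*Proof.* Let $Z(\sigma)=\sum_uq(u)^{1-\alpha}m_a(u,\sigma)^\alpha$, and define

$$Q^a(\sigma)=\frac{Z(\sigma)^{1/\alpha}}{G_a},\qquad Q^a(u\mid\sigma)=\frac{q(u)^{1-\alpha}m_a(u,\sigma)^\alpha}{Z(\sigma)},$$

$$Q^a(z\mid u,\sigma)=\frac{\nu(u,z)S_a(\sigma\mid z)e^{g(u,z,a)/\beta}}{m_a(u,\sigma)}.$$

Multiplying these, and using $1/\alpha-1=s$ and $1-\alpha=\alpha s$, gives

$$\frac{Q^a(u,z,\sigma)}{\nu(u,z)S_a(\sigma\mid z)}=\frac{e^{g(u,z,a)/\beta}}{G_a}\Big(\frac{Q^a(u\mid\sigma)}{q(u)}\Big)^{-s},$$

which is (6).

Any $Q$ with finite $I(Q)$ and $D(Q)$ is supported within the support of $Q^a$. By (6), its objective in (7) equals

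$$\beta\ln G_a-\gamma\,\mathbf E_Q\ln\frac{Q(u\mid\sigma)}{Q^a(u\mid\sigma)}-\beta\,\mathrm{KL}(Q\|Q^a).$$

Both subtracted terms are nonnegative and vanish at $Q=Q^a$. ∎

Because (6) holds pointwise, the fluctuations of the regret are controlled by those of two log-likelihood ratios. This is why Theorem 1 needs no additive $\sqrt T$ term.

### The fictitious process

Assume the conditions of Theorem 1(b), and write $\Phi=\Phi(T,L,H)$. Repeating $(u_0,z_0)$ shows that $V\ge0$, so we may assume $\Phi>0$. Set

$$\epsilon=1/k,\qquad B=\ln(M^2(T+1)),\qquad b_1=(1-5\epsilon)L,\qquad b_2=(1-5\epsilon)H.$$

These meet the requirements of Section 3. Let $v=\Phi(T,b_1,b_2)$. Since $\Lambda\ge0$, we have $v\ge(1-5\epsilon)\Phi$.

A *state* $\theta$ is either a vector of counters in $\{0,\dots,k^2-1\}^3$ or the symbol "idle". To each state we attach distributions $q_\theta$, $\nu_\theta$ and $Q_\theta^a$.

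For a vector of counters, define $y$ by (2) and take the prices

$$\gamma=vy_1/b_1,\qquad\beta=vy_2/b_2.$$

The definition of $v$ gives

$$T\Lambda(\gamma,\beta)\ge v-\gamma b_1-\beta b_2=vy_0. \tag{8}$$

Fix a pair $(q,\nu)$ attaining $\Lambda(\gamma,\beta)$. Then $G_a\ge1$ for every $a$, and we let $Q^a_\theta$ be the distribution of Lemma 5. To bound the likelihood ratios, smooth the pair:

$$q_\theta(u)=\frac{Tq(u)+1/|\mathcal U|}{T+1},\qquad\nu_\theta(u,z)=\frac{T\nu(u,z)+\frac1K\sum_aQ^a_\theta(u,z)}{T+1}.$$

For the idle state, let $q_\theta$ and $\nu_\theta$ be the point masses at $u_0$ and $(u_0,z_0)$, and let $Q^a_\theta=\nu_\theta\otimes S_a$. Every $\nu_\theta$ is supported on $\mathcal C$.

A *decision rule* is a deterministic map from past signals to the next action. Given a rule, the process runs as follows. On round $t$, in state $\theta_t$, the rule chooses $a_t$. Then $(u_t,z_t,\sigma_t)$ is drawn from $Q_t=Q^{a_t}_{\theta_t}$. Put

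$$X_{t,1}=\ln\frac{Q_t(u_t\mid\sigma_t)}{q_{\theta_t}(u_t)},\qquad X_{t,2}=\ln\frac{Q_t(u_t,z_t,\sigma_t)}{\nu_{\theta_t}(u_t,z_t)S_{a_t}(\sigma_t\mid z_t)}.$$

The state $\theta_t$ is the counter vector $n_t$ of (2) on active rounds, and idle afterwards.

Both variables are at most $B$ by the smoothing. Both are log-likelihood ratios, so $\mathbf E_t[e^{-X_{t,j}}]\le1$. Thus (1) holds. Both vanish on idle rounds.

Their conditional means depend only on $(\theta_t,a_t)$. Hence the *schedule* $(\theta_1,\dots,\theta_T)$ is a function of the action sequence. Let $\Theta$ be the set of schedules arising from all action sequences. A schedule is determined by when, if ever, each of the three counters first reaches each level $1,\dots,k^2$. Therefore

$$\ln|\Theta|\le3k^2\ln T\le3\epsilon\min\{L,H\}. \tag{9}$$

Averaging over schedules gives two distributions that do not depend on the rule:

$$\bar q(\mathbf u)=\frac1{|\Theta|}\sum_{\theta\in\Theta}\prod_tq_{\theta_t}(u_t),\qquad\bar\nu(\mathbf u,\mathbf z)=\frac1{|\Theta|}\sum_{\theta\in\Theta}\prod_t\nu_{\theta_t}(u_t,z_t).$$

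A *transcript* $x=(a_t,\sigma_t)_{t\le T}$ determines every $Q_t$. Define

$$\rho(x)=\prod_tQ_t(\sigma_t),\qquad Q_x(\mathbf u,\mathbf z)=\prod_tQ_t(u_t,z_t\mid\sigma_t),\qquad S(x\mid\mathbf z)=\prod_tS_{a_t}(\sigma_t\mid z_t).$$

We consider only transcripts with $\rho(x)>0$. Let $\mathcal G_x$ be the set of pairs $(\mathbf u,\mathbf z)$ in the support of $Q_x$ that satisfy

$$\sum_tg(u_t,z_t,a_t)>(1-20\epsilon)\Phi, \tag{10}$$

$$Q_x(\mathbf u)\le N^{1-\epsilon}\,\bar q(\mathbf u), \tag{11}$$

$$\delta^{1-\epsilon}\rho(x)\,Q_x(\mathbf u,\mathbf z)\le\bar\nu(\mathbf u,\mathbf z)\,S(x\mid\mathbf z). \tag{12}$$

Here $Q_x(\mathbf u)$ denotes the marginal. The set $\mathcal G_x$ does not depend on the rule.

**Lemma 6.** *For every decision rule, summing over the transcripts consistent with it,*

$$\sum_x\rho(x)=1,\qquad\sum_x\rho(x)\,Q_x(\mathcal G_x)\ge\tfrac12.$$

*Proof.* The process produces $(x,\mathbf u,\mathbf z)$ with probability $\rho(x)Q_x(\mathbf u,\mathbf z)$ for each consistent $x$. This gives the first identity. For the second, it suffices to check (10)–(12) on the event of Lemma 2.

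On an active round, the unsmoothed pair satisfies $q\le e^{1/T}q_{\theta_t}$ and $\nu\le e^{1/T}\nu_{\theta_t}$. The prices satisfy $\gamma+\beta\le v/\min\{b_1,b_2\}\le\epsilon v$. Since $\beta\ln G_{a_t}\ge\Lambda(\gamma,\beta)$, Eqs. (6) and (8) give

$$g(u_t,z_t,a_t)\ge v\sum_{j=0}^2\frac{y_{t,j}X_{t,j}}{b_j}-\frac{\epsilon v}T.$$

Idle rounds have $g\ge0$. The total is therefore at least $(1-7\epsilon)v\ge(1-12\epsilon)\Phi$, which proves (10).

For (11), keep only the realized schedule in the sum defining $\bar q$. By Lemma 2 and (9),

$$\ln\frac{Q_x(\mathbf u)}{\bar q(\mathbf u)}\le\sum_tX_{t,1}+\ln|\Theta|\le(1+\epsilon+\epsilon^2)(1-5\epsilon)L+3\epsilon L\le(1-\epsilon)L.$$

The same calculation with $X_{t,2}$, $\bar\nu$ and $H$ gives (12). ∎

### From the process to actual experts

The next lemma supplies one table of advice that serves all transcripts at once. For $\bar q(\mathbf u)>0$, let

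$$f_x(\mathbf u)=\frac1{\bar q(\mathbf u)}\sum_{\mathbf z:(\mathbf u,\mathbf z)\in\mathcal G_x}Q_x(\mathbf u,\mathbf z).$$

**Lemma 7.** *There are advice sequences $\mathbf u^1,\dots,\mathbf u^N$ in the support of $\bar q$ such that*

$$\frac1N\sum_i\frac{\bar\nu(\mathbf u^i)}{\bar q(\mathbf u^i)}\le2,\qquad\text{and}\qquad\frac1N\sum_if_x(\mathbf u^i)\ge Q_x(\mathcal G_x)-\frac14\quad\text{for every }x.$$

*Proof.* Draw the sequences independently from $\bar q$. By Markov's inequality, the first condition fails with probability at most $1/2$.

By (11), $f_x$ takes values in $[0,N^{1-\epsilon}]$ and has mean $\mu=Q_x(\mathcal G_x)\le1$. Its second moment is thus at most $N^{1-\epsilon}$. Using $e^{-w}\le1-w+w^2/2$ for $w\ge0$, we get

$$\mathbf E[e^{-\eta f_x}]\le\exp(-\eta\mu+\eta^2N^{1-\epsilon}/2)\qquad(\eta>0).$$

Chernoff's method with $\eta=1/(4N^{1-\epsilon})$ shows that the condition for $x$ fails with probability at most $\exp(-N^\epsilon/32)$.

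There are at most $(K|\mathcal S|)^T\le e^{2MT}$ transcripts, and

$$N^\epsilon\ge(M^2(T+1))^{k^2}\ge32(2MT+2).$$

So the total failure probability is at most $1/2+e^{-2}<1$. ∎

*Proof of Theorem 1(b).* Fix the advice of Lemma 7 and reveal it to the learner. Give each pair of an expert and an outcome sequence the weight

$$\pi(i,\mathbf z)=\frac{\bar\nu(\mathbf u^i,\mathbf z)}{2N\,\bar q(\mathbf u^i)}.$$

These weights sum to at most $1$. Whenever $\pi(i,\mathbf z)>0$, expert $i$ is admissible for $\mathbf z$.

Once the advice is fixed, a deterministic learner is a decision rule. On the fixed sequence $\mathbf z$, it produces each consistent transcript $x$ with probability $S(x\mid\mathbf z)$. Summing over consistent transcripts,

$$
\begin{aligned}
\sum_{i,\mathbf z}\pi(i,\mathbf z)\Pr\nolimits_{\mathbf z}\big[R_i>(1-20\epsilon)\Phi\big]
&\ge\sum_x\sum_i\ \sum_{\mathbf z:(\mathbf u^i,\mathbf z)\in\mathcal G_x}\pi(i,\mathbf z)S(x\mid\mathbf z)\\
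&\ge\frac{\delta^{1-\epsilon}}2\sum_x\rho(x)\,\frac1N\sum_if_x(\mathbf u^i)\\
&\ge\frac{\delta^{1-\epsilon}}8\ >\ \delta.
\end{aligned}
$$

The first line uses (10) and the second uses (12). The third uses Lemmas 6 and 7, and then $\epsilon H\ge k^2B>\ln8$.

The weights do not depend on the learner, so averaging extends the inequality to randomized learners. Every learner therefore has a fixed sequence $\mathbf z$ on which $\Pr[R>(1-20\epsilon)\Phi]>\delta$. ∎

## 6 TWO APPLICATIONS

### Multiclass prediction with bandit feedback

In this agnostic game the outcome is one of $K$ labels, and both the reward and the signal are $\mathbf 1\{a=z\}$ (Kakade, Shalev-Shwartz and Tewari, 2008). Erez et al. (2024) determined its expected regret up to logarithmic factors. The quantity $K\log_KN$ appears in the mistake bounds of Filmus et al. (2024).

**Theorem 8.** *Let $K\ge7$ and $J=\log_KN+\ln(1/\delta)$. Then $V\le9\sqrt{KTJ}$ for all $T$, $N$ and $\delta$. Under the conditions of Theorem 1(b) with $k=40$,*

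$$V\ge\tfrac12\min\Big\{T/32,\ \sqrt{(K-1)TJ/96}\Big\}.$$

For small average regret $\varepsilon$, supervised learning needs order $(L+H)/\varepsilon^2$ rounds. In the regime of the theorem, bandit feedback needs order $K(L/\ln K+H)/\varepsilon^2$. The ratio has order $K/\ln K$ when $H\le L/\ln K$, and order $K$ when $H\ge L$.

*Proof.* For the upper bound, take $\beta\ge8K$, $\eta=1/\beta$, $\ell=\ln K$ and $\gamma=\beta/\ell$. Given $q$, set

$$p(a)=(1-4K\eta)q(a)+4\eta,\qquad F_a=(1-\eta/p(a))^{-\ell},\qquad Z_a=1+(F_a-1)q(a).$$

After a wrong guess, use $\phi=1$. After a correct guess $a$, use $\phi(u)=F_a^{\mathbf 1\{u=a\}}/Z_a$. Then (4) holds.

To check (5), fix $z$ and write $p=p(z)$ and $y=\eta/p\le1/4$. Taylor's theorem gives

$$\frac{F_z-1}{\ell}\le y+\frac{\ell+1}2\Big(\frac43\Big)^{\ell+2}y^2\le y+Ky^2.$$

Also $q(z)\le(1+8K\eta)p\le2p$. Since $s=1/\ell$, it follows that $s\ln Z_z\le\eta+h$, where $h=10K\eta^2/p\le1$. Thus $e^{-\eta}Z_z^s\le1+2h$.

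For $u\ne z$, the left side of (5) is

$$1-p+pe^{-\eta}Z_z^s\le1+20K\eta^2.$$

For $u=z$, it is

$$e^\eta\big[1-p+(p-\eta)e^{-\eta}Z_z^s\big]\le e^\eta(1-\eta+20K\eta^2)\le e^{20K\eta^2}.$$

So $\lambda=20K/\beta$ is feasible, and Lemma 3 gives $V\le\beta J+20KT/\beta$. Choose $\beta=\sqrt{20KT/J}$. If this is below $8K$, the claimed bound exceeds $T$ and holds trivially.

For the lower bound, name the labels $0,\dots,n$, where $n=K-1$, and let $0<\omega\le1/8$. Let $q$ put mass $1-\omega$ on $0$ and $\omega/n$ on each other label. Under $\nu$, draw $u\sim q$ and then draw $z$ as follows.

- With probability $1/4$, set $z=0$.
- With probability $1/4$, draw $z$ uniformly from $\{1,\dots,n\}$.
- With probability $1/2$, set $z=u$ if $u\ne0$, and draw $z$ uniformly from $\{1,\dots,n\}$ if $u=0$.

We apply (7) to each action. The signal of action $0$ is independent of $u$, so $Q=\nu\otimes S_0$ gives value at least $\omega/4$.

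Given $u$, an action $a\ne0$ is correct with probability $h_u$, where $h_0=3/(4n)$, $h_a=1/2+1/(4n)$, and $h_u=1/(4n)$ otherwise. The average of $h_u$ under $q$ is $h_0$. Let $\mathrm{kl}$ denote binary relative entropy. For $u\notin\{0,a\}$ we use $\mathrm{kl}(h,h')\le(h-h')^2/(h'(1-h'))$. There are two useful choices of $Q$.

The first is $Q=\nu\otimes S_a$. It has $D=0$ and

$$I=\sum_uq(u)\,\mathrm{kl}(h_u,h_0)\le\frac\omega n\Big(\ln\frac{4n}3+1\Big)\le\frac{3\omega\ln K}n.$$

The second draws $u\sim q$ and $\sigma\sim\mathrm{Bernoulli}(h_0)$ independently, and keeps the law of $z$ given $(u,\sigma)$. It has $I=0$ and

$$D=\sum_uq(u)\,\mathrm{kl}(h_0,h_u)\le\frac\omega n(1+2)=\frac{3\omega}n.$$

Both choices have $\mathbf E_Q[g]\ge(1-\omega)/4-h_0\ge1/16$. Let $\zeta=\min\{\gamma\ln K,\beta\}$ and $\omega=\min\{1/8,\ n/(96\zeta)\}$. Then

$$\Lambda(\gamma,\beta)\ge\min\Big\{\frac\omega4,\ \frac1{16}-\frac{3\omega\zeta}n\Big\}=\min\Big\{\frac1{32},\ \frac n{384\zeta}\Big\}.$$

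Since $\gamma L+\beta H\ge\zeta J$, we get $\Phi\ge\min\{T/32,\sqrt{nTJ/96}\}$. Theorem 1(b) finishes the proof. ∎

### Prediction with paid labels

Now let outcomes and advice lie in $\{-1,+1\}$, with all pairs allowed and $r^*(u,z)=(1+uz)/2$. The learner may predict $a=\pm1$, earning $(1+az)/2$ and observing nothing. It may instead query, earning $0$ and observing $z$. Regret of order $T^{2/3}$ is classical for such games (Cesa-Bianchi, Lugosi and Stoltz, 2006). Theorem 1 gives the exact asymptotics.

**Theorem 9.** *If $T\to\infty$ with $\ln T=o(\min\{L,H\})$ and $L+H=o(T)$, then*

$$V=(3+o(1))\left(\frac{T\big(\sqrt{\ln N}+\sqrt{\ln(1/\delta)}\big)}4\right)^{2/3}.$$

The proof is a calculation of $\Lambda$, given in the appendix.

## A PROOF OF THEOREM 9

Let $\kappa=(1/\gamma+1/\beta)^{-1}$. We show that, uniformly as $\kappa\to\infty$,

$$\Lambda(\gamma,\beta)=\frac{1+o(1)}{2\sqrt\kappa}. \tag{13}$$

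*Lower bound.* Let $q$ be uniform and let $\nu=\nu_d$, where $\nu_d(u,z)=(1+d\,uz)/4$ and $d=c/\sqrt\kappa$ for a fixed $c\in(0,1)$. In (7), each prediction has value at least $d/2$, by taking $Q=\nu_d$. For the query, take $Q=\nu_{\alpha d}$. Uniformly over $0\le d',d''\le d$,

$$\mathrm{KL}(\nu_{d'}\|\nu_{d''})=(1+o(1))(d'-d'')^2/2.$$

Also $\gamma\alpha^2+\beta(1-\alpha)^2=\kappa$. So the query has value at least $(1-c^2)/2-o(1)$, which eventually exceeds $d/2$. Letting $c\to1$ gives the lower bound in (13).

*Upper bound.* Let $(q,\nu)$ attain $\Lambda$. Write $\bar u=\mathbf E_q[u]$, $\bar z=\mathbf E_\nu[z]$ and $f=(u-\bar u)z$. Hölder's inequality gives $G_a\le\mathbf E_\nu[e^{g/\beta}]$. Applying Hoeffding's lemma to the better of the two predictions, we get

$$2\Lambda-1/\beta\le\mathbf E_\nu[uz]-|\bar z|\le\mathbf E_\nu[f]. \tag{14}$$

Let $Q$ attain (7) for the query, with divergences $I$ and $D$. Its value is at least $\Lambda\ge0$, so

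$$2(\gamma I+\beta D)\le1+\mathbf E_Q[uz]. \tag{15}$$

In particular, $I,D\le1/\kappa$. By Pinsker's inequality, $\nu$, $Q$ and $q\otimes Q_z$ are within $o(1)$ of each other in total variation. Hence $\mathbf E_\nu[uz]$ and $\mathbf E_Q[uz]$ both equal $\bar u\bar z+o(1)$. The first inequality in (14) then gives $(1-|\bar u|)|\bar z|=o(1)$, and therefore

$$(1-\bar u^2)(1+\mathbf E_Q[uz])\le1+o(1). \tag{16}$$

For $|f|\le2$, Bernstein's moment bound and the variational formula for relative entropy give the standard inequality

$$|\mathbf E_Q[f]-\mathbf E_P[f]|\le\sqrt{2\,\mathrm{Var}_P(f)\,\mathrm{KL}(Q\|P)}+2\,\mathrm{KL}(Q\|P).$$

Apply it with $P=q\otimes Q_z$, under which $f$ has mean zero, and with $P=\nu$. In both cases the variance is at most $1-\bar u^2+o(1)$. Thus

$$\mathbf E_\nu[f]\le\sqrt{1-\bar u^2+o(1)}\,\big(\sqrt{2I}+\sqrt{2D}\big)+4/\kappa.$$

By Cauchy–Schwarz, $\sqrt{2I}+\sqrt{2D}\le\sqrt{2(\gamma I+\beta D)/\kappa}$. Eqs. (15) and (16) now give $\mathbf E_\nu[f]\le(1+o(1))/\sqrt\kappa$. Together with (14), this proves (13).

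*Optimizing the prices.* By (7), $\Lambda$ is nonincreasing in each price. So by (13), it is bounded away from zero when $\kappa$ is bounded, and such prices cost $\Omega(T)$. For a given $\kappa$, the minimum of $\gamma L+\beta H$ is $\kappa A$, where $A=(\sqrt L+\sqrt H)^2=o(T)$. Hence

$$\Phi=(1+o(1))\min_{\kappa>0}\Big\{\kappa A+\frac T{2\sqrt\kappa}\Big\}=(3+o(1))\,A^{1/3}(T/4)^{2/3}.$$

The hypotheses allow $k\to\infty$ in Theorem 1, so $V=(1-o(1))\Phi$. ∎
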